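\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\Et}{\mathbb E^{\mathcal F_t}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Limits of closed formulas for linear mean-field backward stochastic differential equations}
\author{Claude}
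\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the linear mean-field backward stochastic differential equation (bsde) with jumps and driver
\[
\alpha_1Y+\beta_1Z+\langle\eta_1,K\rangle+\alpha_2\EE[Y]+\beta_2\EE[Z]+\langle\eta_2,\EE[K]\rangle+\gamma
\]
can be solved in finitely many steps. For bounded deterministic coefficients, Agram, Hu and \O ksendal expressed $Y$ through an infinite series. Quadratures suffice in that case, and also when $\beta_1,\eta_1$ are bounded and random. We prove that this is optimal. For each of the other four coefficients we construct an equation in which that coefficient is bounded and random, the others are constant, and $\EE[Y(t)]$ satisfies no algebraic differential equation, although it is determined by a Volterra equation with an elementary kernel.

The same obstruction occurs for the driver $-rY+\kappa\EE[Y]$ with terminal value $1$. For every nondegenerate mean-reverting Vasicek rate $r$ and every $\kappa\neq0$, the value $Y(0)$, as a function of the horizon, satisfies no algebraic differential equation, even with the Picard iterates admitted as coefficients. For stationary reversible rates with discrete spectrum, either $\EE[Y(0)]$ is a finite sum of exponentials for all $\kappa$, or it satisfies no algebraic differential equation for all but countably many $\kappa$. We give an application to logarithmic recursive utility.
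\end{abstract}
\maketitle

\section{Introduction}

A classical linear bsde is solved in one step. Its first component is a conditional expectation of the data, weighted by a stochastic exponential, and the coefficients may be random. To see what changes in the mean-field case, consider a recursive utility in the sense of Duffie and Epstein \cite{DE}, with a discount rate $r$ and a feedback from the average utility:
\begin{equation}\label{disc}
\begin{cases}
dY(t)=-\big[-r(t)Y(t)+\kappa\EE[Y(t)]+\gamma(t)\big]dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\\
Y(T)=\xi .
\end{cases}
\end{equation}
Take $\gamma=0$ and $\xi=1$. For $\kappa=0$, $Y(0)$ is a bond price, which is an elementary function of $T$ in the models of Vasicek \cite{V} and of Cox, Ingersoll and Ross (CIR) \cite{CIR}. For constant $r$ it is elementary for every $\kappa$. One may therefore hope that in these models a few more Riccati equations will handle $\kappa\ne0$.

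Linear bsde's go back to Bismut \cite{B}, and the nonlinear theory to Pardoux and Peng \cite{PP} and, with jumps, to Tang and Li \cite{TL}. For the classical closed formula see El Karoui \textit{et al} \cite{EPQ} and Quenez and Sulem \cite{QS}. Mean-field bsde's were studied by Buckdahn \textit{et al} \cite{BLP}. Agram, Hu and \O ksendal \cite[Theorem 3.5]{AHO} gave a formula for the linear equation with jumps and deterministic coefficients, in which the means of $Y,Z,K$ are the sum of a Neumann series. Resolvent kernels also enter the explicit solutions of linear backward Volterra equations \cite{YA}. In linear-quadratic control, deterministic coefficients lead to finitely many ordinary differential equations; see Yong \cite{Y} and Li \textit{et al} \cite{LSX}. For random coefficients, Xiong and Xu \cite{XX} point out that expectations of products no longer factor, and they describe the solution through operator equations. See also Xiong \textit{et al} \cite{XXY}. We know of no earlier proof that a reduction to finitely many algebraic differential equations is impossible.

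We work with the equation
\begin{equation}\label{lin}
\begin{cases}
dY=-\big[\alpha_1Y+\beta_1Z+\langle\eta_1,K\rangle+\alpha_2\ov Y+\beta_2\ov Z+\langle\eta_2,\ov K\rangle+\gamma\big]dt+Z\,dB+\int_{\RR_0}K\,\tilde N(dt,d\zeta),\\
Y(T)=\xi,
\end{cases}
\end{equation}
where a bar denotes expectation and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\nu)$, $\nu$ being the L\'evy measure. We write $y(T)=\ov Y(0)$. A function is \emph{hypertranscendental} if it satisfies no algebraic differential equation. Our aims are these.
\begin{itemize}
\item[(1)] To determine which of the six bounded coefficients may be random in a general formula by quadratures. The answer is $\beta_1$ and $\eta_1$, and no other (Theorems \ref{closed} and \ref{sharp}).
\item[(2)] To treat \eqref{disc}, with $\xi=1$ and $\gamma=0$, for stationary reversible rates with discrete spectrum. Unless the mean bond price is a finite sum of exponentials, $y$ is hypertranscendental for all but countably many $\kappa$. For sums of independent stationary Vasicek and CIR factors this holds for every $\kappa\neq0$ (Theorem \ref{dich} and Example \ref{affine}).
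\item[(3)] To prove, for the same data, that $y$ is hypertranscendental in the Vasicek model with positive speed and volatility, for every initial rate and every $\kappa\ne0$. This remains true if the Picard iterates are regarded as known functions (Theorem \ref{vas}).
\item[(4)] To deduce the same for the optimal initial consumption rate of a logarithmic investor with Vasicek discounting and $\kappa>0$ (Theorem \ref{cons}).
\end{itemize}

These results exclude any finite combination of quadratures, Riccati systems and other polynomial differential systems. They do not exclude infinite series, contour integrals, or expectations of newly constructed random variables.

The proofs rest on the fact that the term $\kappa\EE[Y]$ is a rank one perturbation. It moves all exponential decay rates in the same direction, by amounts tending to zero. We show that this is incompatible with the additive relations which, by an argument of Ostrowski \cite{O}, an algebraic differential equation imposes on such rates. Hypertranscendence is often proved from difference equations instead \cite{ADH,Kl}. In particular, Klazar \cite{Kl} treats the generating series of the Bell numbers, which is essentially the Laplace transform of a stationary Vasicek price. Such results do not pass from a transform to the function itself, since that price is elementary.

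\section{Differentially algebraic functions}

This section collects the algebraic tools. Functions are considered on half-lines $(t_0,\infty)$ and are identified if they agree for large $t$. For $b>0$, let $\cR_b$ be the differential ring of finite sums of functions
\[
t^le^{-at}F(e^{-bt}),\qquad l\in\NN,\quad a\in\RR,\quad F\text{ holomorphic near }0 .
\]

\begin{definition}
Let $\cR$ be $\CC[t]$ or $\cR_b$. A smooth function $f$ is \emph{differentially algebraic over} $\cR$ if $Q[f]:=Q(f,f',\dots,f^{(n)})=0$ for some nonzero polynomial $Q$ with coefficients in $\cR$. Otherwise it is \emph{hypertranscendental over} $\cR$. If no ring is named, we mean $\CC[t]$.
\end{definition}

The meromorphic functions which are differentially algebraic over $\cR$ form a differential field. It contains every meromorphic solution of an algebraic differential equation, or of a finite rational system $x_i'=R_i(x_1,\dots,x_n)$, with coefficients in that same field. Indeed, each such step adds a finite amount to the transcendence degree; see \cite{Ko}. In particular the field is closed under primitives, exponentials and logarithms.

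Consider formal series $\sum_{\lambda\in\Lambda}p_\lambda(t)e^{-\lambda t}$, where the $p_\lambda$ are nonzero polynomials and $\Lambda\subset\RR$ has finitely many points below any bound. We call the points of $\Lambda$ \emph{exponents}. Let $\cA$ be the set of smooth $f$ admitting such a series with
\[
\frac{d^j}{dt^j}\Big(f(t)-\sum_{\lambda\le R}p_\lambda(t)e^{-\lambda t}\Big)=O(e^{-Rt})\quad(t\to\infty)\qquad\text{for all }j,R .
\]
The series is unique and respects sums, products and derivatives. We have $\cR_b\subset\cA$. A nonzero element of $\cR_b$ has a nonzero series, with exponents in finitely many classes modulo $b$.

The first lemma is Ostrowski's argument \cite{O}, written for polynomial $p_\lambda$.

\begin{lemma}[Additive relations]\label{ost}
Let $f\in\cA$ have exponent set $\Lambda$ and satisfy $Q[f]=0$, where $Q\ne0$ has coefficients in $\cR_b$. Let $S$ be the set of exponents of these coefficients. There is $c_0\in\RR$ such that every sufficiently large $\lambda\in\Lambda$ satisfies
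\begin{equation}\label{rel}
\lambda+c_0=s+\lambda_1+\dots+\lambda_l
\end{equation}
for some $s\in S$, $0\le l\le\deg Q$ and $\lambda_i\in\Lambda$ with $\lambda_i<\lambda$.
\end{lemma}

\begin{proof}
We compute with formal series. If all first partial derivatives of $Q$ vanish at $f$, replace $Q$ by one of them which is a nonzero polynomial. This lowers the degree and does not enlarge $S$. So we may assume that the series $\partial_jQ[f]$ are not all zero.

Let $c_0$ be the least exponent occurring in them, and let $q_j(t)$ be the coefficient of $e^{-c_0t}$ in $\partial_jQ[f]$. Let $D=\max_j\deg q_j$, and let $a_j$ be the coefficient of $t^D$ in $q_j$. For $\lambda\in\Lambda$, $\lambda\geq 0$, write $f=g+h$, where $g$ consists of the terms with exponent less than $\lambda$. By Taylor's formula,
\[
Q[g]=-\sum_j\partial_jQ[f]\,h^{(j)}+(\text{terms with exponent}\ge2\lambda-C),
\]
with $C$ independent of $\lambda$. For large $\lambda$, the coefficient of $e^{-(\lambda+c_0)t}$ is therefore $-\sum_jq_j(\frac d{dt}-\lambda)^jp_\lambda$. Its term of degree $D+\deg p_\lambda$ is a nonzero multiple of $\sum_ja_j(-\lambda)^j$, which does not vanish for large $\lambda$. Hence $\lambda+c_0$ is an exponent of $Q[g]$, and this gives \eqref{rel}.
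\end{proof}

Our main criterion follows. We identify $\RR/\ZZ$ with $[0,1)$.

\begin{lemma}[One-sided criterion]\label{crit}
Let $f\in\cA$ have exponent set $\Lambda$, and let $\chi:\RR\to\RR/\ZZ$ be additive, not necessarily continuous. Assume that $\chi(\Lambda)$ is infinite and that $\chi(\Lambda)\cap[\delta,1)$ is finite for every $\delta>0$. Then $f$ is hypertranscendental. If $\chi(b)=0$, it is hypertranscendental over $\cR_b$.
\end{lemma}

\begin{proof}
Otherwise \eqref{rel} holds, and in both cases $\chi(S)$ is finite. For $\delta=1,\frac12,\frac13,\dots$ let $\lambda$ be the least exponent with $0<\chi(\lambda)<\delta$. Along this sequence $\lambda\to\infty$ and $\chi(\lambda)\to0$. By minimality, each $\lambda_i$ in \eqref{rel} satisfies
\begin{equation}\label{record}
\chi(\lambda_i)=0\quad\text{or}\quad\chi(\lambda_i)>\chi(\lambda).
\end{equation}
Pass to a subsequence on which $l$ and $\chi(s)$ are constant, and each $\chi(\lambda_i)$ is either constant or tends to $0$ through positive values. Let $I$ be the set of indices of the second kind. The real number $\chi(\lambda)-\sum_{i\in I}\chi(\lambda_i)$ is constant modulo $1$ and tends to $0$, so it is eventually zero. If $I$ is empty, this contradicts $\chi(\lambda)>0$. If not, it contradicts \eqref{record}.
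\end{proof}

The next consequence of \eqref{rel} is known in several forms \cite{GS,vdH}.

\begin{lemma}[Finite generation]\label{grid}
If $f\in\cA$ is differentially algebraic, there are $\omega_0,\dots,\omega_d>0$ such that every exponent $\lambda\ge\omega_0$ of $f$ lies in $\omega_0+\NN\omega_1+\dots+\NN\omega_d$.
\end{lemma}

\begin{proof}
Here $S=\{0\}$. Choose $\omega_0>|c_0|+|\min\Lambda|\deg Q$ so that \eqref{rel} holds for $\lambda\ge\omega_0$. If exactly $l'$ of the $\lambda_i$ are at least $\omega_0$, then
\[
\lambda-\omega_0=\sum_{\lambda_i\ge\omega_0}(\lambda_i-\omega_0)+\omega,\qquad
\omega=(l'-1)\omega_0-c_0+\sum_{\lambda_i<\omega_0}\lambda_i .
\]
The number $\omega$ ranges over a finite set. It is nonnegative, by the first identity if $l'\le1$ and by the second if $l'\ge2$. Take its positive values as $\omega_1,\dots,\omega_d$ and use induction along $\Lambda$.
\end{proof}

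\begin{remark}\label{iter}
Let $f(t)=\sum_{l\le L}\sum_{j\ge0}f_{lj}t^le^{-jt}$ and $k(s,t)=\sum_{n,j\ge0}G_{nj}e^{-n(t-s)}e^{-js}$, both with absolutely summable coefficients. Then $\int_0^tf(s)k(s,t)ds$ has the same form as $f$, with $L+1$ in place of $L$, and so belongs to $\cR_1$. Indeed, $\int_0^ts^le^{-js}e^{-n(t-s)}ds$ is a polynomial times $e^{-jt}$ plus a constant times $e^{-nt}$, with coefficients bounded by $l!$ for all $j,n\in\NN$.
\end{remark}

\section{Linear mean-field bsde's}

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu\neq0$ on $\RR_0=\RR\setminus\{0\}$. Let $\tilde N$ be the compensated measure and $(\mathcal F_t)$ the completed natural filtration. A solution has $Y$ adapted and c\`adl\`ag, $Z,K$ predictable, and
\[
\EE\Big[\sup_{t\le T}|Y(t)|^2+\int_0^T\big(|Z(t)|^2+\|K(t)\|_{L^2(\nu)}^2\big)dt\Big]<\infty .
\]
The coefficients of \eqref{lin} are predictable. We call them \emph{bounded} if $|\alpha_i|,|\beta_i|,\|\eta_i\|_{L^2(\nu)}$ are bounded by a constant on each finite time interval. Then \eqref{lin} has a unique solution for square integrable $\xi$ and $\gamma$, by the contraction argument of \cite[Theorem 3.3]{AHO}.

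The \emph{Picard iterates} $(Y^n,Z^n,K^n)$ solve classical bsde's. For $n=0$ the three means in the driver are replaced by zero, and for $n\ge1$ by the means of the preceding iterate. We put $y_n(T)=\EE[Y^n(0)]$. By \cite{QS},
\begin{equation}\label{classical}
Y^0(t)=\Et\Big[\Gamma(t,T)\xi+\int_t^T\Gamma(t,s)\gamma(s)ds\Big],
\end{equation}
where $\Gamma(t,\cdot)$ is the stochastic exponential of $\int_t^\cdot\big(\alpha_1ds+\beta_1dB+\int_{\RR_0}\eta_1d\tilde N\big)$.

\subsection{A formula by quadratures}

We begin with an elementary observation, whose optimality is the subject of the rest of the section.

\begin{theorem}[Closed formula]\label{closed}
Let the coefficients be bounded, let $\alpha_1,\alpha_2,\beta_2,\eta_2$ be deterministic, and let $\xi,\gamma$ be square integrable. Then $Z=Z^0$, $K=K^0$ and
\[
Y(t)=Y^0(t)+\int_t^Te^{\int_t^s(\alpha_1+\alpha_2)(u)du}\big(\alpha_2\ov{Y^0}+\beta_2\ov{Z^0}+\langle\eta_2,\ov{K^0}\rangle\big)(s)\,ds .
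\]
\end{theorem}

\begin{proof}
The integral is a deterministic function $c(t)$ with $c(T)=0$ and
\[
-c'=\alpha_1c+\alpha_2(\ov{Y^0}+c)+\beta_2\ov{Z^0}+\langle\eta_2,\ov{K^0}\rangle .
\]
Adding this to the equation of $Y^0$ shows that $(Y^0+c,Z^0,K^0)$ solves \eqref{lin}.
\end{proof}

\begin{remark}
This also corrects a detail in the cited version of \cite{AHO}. Equation (3.9) there uses the Malliavin derivative $D_t\Gamma(t,s)=\beta_1(t)\Gamma(t,s)$. But $Z(t)$ comes from $D_uY(t)$ with $u\uparrow t$, and $D_u\Gamma(t,s)=0$ for $u<t$ when the coefficients are deterministic. If $\xi=\beta_1=1$ and all other data vanish, then $Z=0$, whereas that equation gives $\ov Z=1$. We do not use it.
\end{remark}

\subsection{Stationary discount rates}

Consider \eqref{disc} with $\xi=1$ and $\gamma=0$, so that $\Gamma(s,t)=\exp(-\int_s^tr(u)du)$. We allow unbounded $r$, provided that
\begin{equation}\label{mom}
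\int_0^T|r(t)|dt\quad\text{and}\quad\sup_{0\le s\le t\le T}\Gamma(s,t)\quad\text{have moments of all orders, for every }T .
\end{equation}
By Lemma \ref{wp} there is a unique solution, and
\begin{equation}\label{volt}
\ov Y(t)=\EE\Gamma(t,T)+\kappa\int_t^T\EE\Gamma(t,s)\,\ov Y(s)ds .
\end{equation}
The means of the Picard iterates are the partial sums of the Neumann series of \eqref{volt}. In this subsection only, $B$ may be multidimensional and $\mathcal F_0$ may contain an independent initial state.

\begin{assumption}\label{stat}
$\EE\Gamma(s,t)=P(t-s)$, where $P(t)=\sum_nw_ne^{-\mu_nt}$, $w_n>0$, $\sum_nw_n=1$, and the sequence $\mu_0<\mu_1<\cdots$ is finite or tends to infinity.
\end{assumption}

This holds if $r=V(X)$, where $X$ is a stationary reversible Markov process with generator $L$, and $V-L$ is self-adjoint and bounded below with discrete spectrum. Indeed $P(t)=\langle1,e^{t(L-V)}1\rangle$ by the Feynman--Kac formula. Under Assumption \ref{stat} we have $\ov Y(t)=m_\kappa(T-t)$ and $y=m_\kappa$, where
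\begin{equation}\label{ren}
m_\kappa(t)=P(t)+\kappa\int_0^tP(t-s)m_\kappa(s)ds .
\end{equation}
The next two results use only \eqref{ren} and the form of $P$. The first is standard in the theory of rank one perturbations \cite[Chapter 11]{S}. Put $W(\lambda)=\sum_nw_n/(\mu_n-\lambda)$.

\begin{lemma}[Shift of the exponents]\label{rank}
Let the sum $P$ be infinite and $\kappa\in\RR\setminus\{0\}$. The zeros of $1-\kappa W$ are real and simple. They form a sequence $\lambda_n=\lambda_n(\kappa)$, real analytic in $\kappa\neq0$, and
\[
m_\kappa(t)=\sum_n\tilde w_ne^{-\lambda_nt},\qquad\tilde w_n=-\lambda_n'(\kappa)>0,\qquad\sum_n\tilde w_n=1 .
\]
The numbers $\varepsilon_n=\mu_n-\lambda_n$ are nonzero, have the sign of $\kappa$, and tend to zero.
\end{lemma}

\begin{proof}
Off the real axis $\im W\ne0$. On it $W'>0$, and $W$ runs from $0$ to $\infty$ on $(-\infty,\mu_0)$ and from $-\infty$ to $\infty$ between consecutive poles. So there is one zero $\lambda_n$ in each $(\mu_{n-1},\mu_n)$ if $\kappa>0$, where $\mu_{-1}=-\infty$, and one in each $(\mu_n,\mu_{n+1})$ if $\kappa<0$. It is analytic in $\kappa$, tends to $\mu_n$ as $\kappa\to0$, and satisfies $\lambda_n'=-1/(\kappa^2W'(\lambda_n))$.

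On $\ell^2$ let $H=\operatorname{diag}(\mu_n)$, $\mathbf e=(\sqrt{w_n})_n$ and $H_\kappa=H-\kappa\langle\mathbf e,\cdot\rangle\mathbf e$. By Duhamel's formula, $\langle\mathbf e,e^{-tH_\kappa}\mathbf e\rangle$ solves \eqref{ren}. The operator $H_\kappa$ is self-adjoint and bounded below with compact resolvent. Hence $m_\kappa(t)=\int e^{-xt}\varsigma(dx)$ for a discrete probability measure $\varsigma$. Taking Laplace transforms in \eqref{ren} gives
\[
\int\frac{\varsigma(dx)}{x-\lambda}=\frac{W(\lambda)}{1-\kappa W(\lambda)} .
\]
So the atoms of $\varsigma$ are the $\lambda_n$, with masses $1/(\kappa^2W'(\lambda_n))$. Finally $\varepsilon_n=\int_0^\kappa\tilde w_n(\kappa')d\kappa'$, whence $\sum_n|\varepsilon_n|=|\kappa|$.
\end{proof}

\begin{theorem}[Dichotomy]\label{dich}
Let $P$ be as in Assumption \ref{stat}. If the sum is finite, then $m_\kappa$ is a finite sum of exponentials for every real $\kappa$. If it is infinite, the following hold.
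\begin{itemize}
\item[(i)] $m_\kappa$ is hypertranscendental for all but countably many real $\kappa$.
\item[(ii)] If all $\mu_n\in\mu_0+b\ZZ$, then $m_\kappa$ is hypertranscendental over $\cR_b$ for every real $\kappa\ne0$.
\item[(iii)] Suppose that $P$ is differentially algebraic and that, for some $M\ge1$ and all large $x$,
\begin{equation}\label{tail}
\exp(-x^M)\le\sum_{\mu_n\ge x}w_n\le\exp(-x^{1/M}).
\end{equation}
Then $m_\kappa$ is hypertranscendental for every real $\kappa\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
In the finite case $H_\kappa$ is a symmetric matrix, and the claim follows. In the infinite case $m_\kappa\in\cA$, with exponents $\lambda_n$.

(i) There are countably many finite integer combinations $\sum a_n\lambda_n(\cdot)$. On each of the half-lines $\kappa>0$ and $\kappa<0$, such a combination vanishes identically or has countably many zeros. So for $\kappa$ outside a countable set, $\sum a_n\lambda_n(\kappa)=0$ implies $\sum a_n\lambda_n'(\kappa)=0$. For these $\kappa$, the rule $\chi(\lambda_n)=\tilde w_n\bmod1$ defines an additive map on the group generated by the $\lambda_n$. It extends to $\RR$ because $\RR/\ZZ$ is divisible. Since $0<\tilde w_n\to0$, Lemma \ref{crit} applies.

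(ii) Apply Lemma \ref{crit} to $e^{\mu_0t}m_\kappa$ with $\chi(\lambda)=-\sgn(\kappa)\lambda/b\bmod1$. We have $\chi(\lambda_n-\mu_0)=|\varepsilon_n|/b\bmod 1$ and $e^{\pm\mu_0t}\in\cR_b$.

(iii) Suppose that $m_\kappa$ is differentially algebraic too. Lemma \ref{grid} then applies to both $P$ and $m_\kappa$. In particular $\#\{n:\mu_n\le x\}$ grows at most polynomially. We claim that for each large $x$ there are exponents $\mu$ of $P$ and $\lambda$ of $m_\kappa$, lying between $x$ and a fixed power of $x$, such that $\varepsilon(x)=|\mu-\lambda|$ satisfies
\begin{equation}\label{two}
\exp(-x^{3M})\le\varepsilon(x)\le\exp(-x^{1/(2M)}).
\end{equation}

Put $x'=(2x)^{2M^2}$. By \eqref{tail}, the exponents in $[2x,x')$ carry total weight at least $\frac12\exp(-(2x)^M)$. So one of them, $\mu=\mu_n$, has $w_n\ge\exp(-x^{2M})$.

Let $\kappa>0$ and $\delta=\exp(-\frac12x^{1/M})$. Let $\lambda_*$ be the largest number below $\mu$ at distance at least $\delta$ from all the $\mu_l$. Then
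\[
\mu-\lambda_*\le2\delta\,\#\{l:\mu_l\le x'+1\}\le\exp(-x^{1/(2M)}).
\]
Splitting the sum at $\mu_l=x$ and using \eqref{tail}, we also get
\[
\sum_l\frac{w_l}{|\mu_l-\lambda_*|}\le\frac1{x-1}+\frac{\delta^2}{\delta}<\frac1\kappa .
\]
Hence $W$ takes the value $1/\kappa$ at a point $\lambda$ between $\lambda_*$ and the next pole to the right. The negative terms of $W(\lambda)$ are smaller in modulus than those of $W(\lambda_*)$. Therefore $w_n/(\mu-\lambda)\le2/\kappa$, and \eqref{two} follows. For $\kappa<0$, interchange left and right and use $-W$ and $|\kappa|$.

By Lemma \ref{grid}, $\varepsilon(x)$ is an integer combination of $d$ fixed real numbers, for some $d$, with coefficients bounded by a power of $x$. Put $x_0=x$ and $x_{j+1}=x_j^{12M^2}$. The $d+1$ coefficient vectors of $\varepsilon(x_0),\dots,\varepsilon(x_d)$ are linearly dependent. By Cramer's rule, $\sum_{j=0}^da_j\varepsilon(x_j)=0$ with integers $a_j$, not all zero, bounded by a fixed power of $x$. But \eqref{two} gives $\varepsilon(x_{j+1})\le e^{-x}\varepsilon(x_j)$. For large $x$ the first nonzero term exceeds the sum of the others in modulus, a contradiction.
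\end{proof}

\begin{example}\label{affine}
Let $b,\sigma>0$. For the stationary Vasicek rate, $dr=b(r_\infty-r)dt+\sigma dB$, we have
\begin{equation}\label{ac}
P(t)=e^{-at}\exp\big(c(e^{-bt}-1)\big),\qquad c=\frac{\sigma^2}{2b^3},\quad a=r_\infty-bc .
\end{equation}
For the stationary CIR rate, $dr=b(r_\infty-r)dt+\sigma\sqrt r\,dB$ with $r_\infty>0$, averaging the bond price of \cite{CIR} over the invariant Gamma law gives
\[
P(t)=\Big(\frac{(1-q)e^{-(h-b)t/2}}{1-qe^{-ht}}\Big)^{2br_\infty/\sigma^2},\qquad h=\sqrt{b^2+2\sigma^2},\quad q=\Big(\frac{h-b}{h+b}\Big)^2 .
\]
The weights are Poisson and negative binomial respectively, and (ii) applies. For a finite sum of independent factors of these types, $P$ is the product of the individual prices, so it is elementary. Its weights have an exponential moment, and their tail is at least $e^{-x^2}$ for large $x$. So (iii) applies. In all these models $y$ is differentially algebraic if and only if $\kappa=0$.

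In the Markov setting, the finite case of the theorem means that all bond prices $e^{t(L-V)}1$ lie in one finite-dimensional space. This is the situation of the linearity-generating models of Gabaix \cite{G}.
\end{example}

\subsection{Optimality of the closed formula}

We return to bounded coefficients and the natural filtration. All four examples use the kernel
\begin{equation}\label{arc}
P(t)=\frac{27}{28}+\frac3{14\pi}\arcsin\frac{e^{-t}}2 .
\end{equation}
It satisfies $0<P\le P(0)=1$ and has positive weights at the exponents $0,1,3,5,\dots$ By Theorem \ref{dich}(ii), the corresponding functions $m_1$ and $m_{-1}$ are hypertranscendental over $\cR_1$. Fix a Borel set $\mathcal B$ with $\ell=\nu(\mathcal B)\in(0,\infty)$.

\begin{theorem}[Optimality]\label{sharp}
Choose any one of $\alpha_1,\alpha_2,\beta_2,\eta_2$. There is an equation \eqref{lin} in which the chosen coefficient is a bounded process on $[0,\infty)$, each of the other five is the constant $0$ or $1$, $\gamma=0$, and $\xi$ is $1$, $B(T)$ or $\tilde N([0,T]\times\mathcal B)$, such that:
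\begin{itemize}
\item[(a)] every $y_n$ belongs to $\cR_1$, but $y$ is hypertranscendental over $\cR_1$;
\item[(b)] for each $T>1$, the function $t\mapsto\ov Y(t)$ satisfies no algebraic differential equation with polynomial coefficients on any open subinterval of $(1,T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Coefficients which are not mentioned are zero.

\emph{Random $\alpha_1$.} Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
\[
L_0=\partial_x^2-x\partial_x,\qquad\psi=1+\Phi,\qquad L=L_0+2\frac{\psi'}\psi\partial_x,\qquad \alpha=\frac{L_0\psi}\psi=-\frac{2x\phi}{1+\Phi}.
\]
The function $\alpha$ is bounded, and $(L+\alpha)f=\psi^{-1}L_0(\psi f)$. The diffusion with generator $L$ has Lipschitz coefficients and invariant density $\frac37\psi^2\phi$. Let $X(t)$, $t\ge1$, be this diffusion driven by $B$, where $X(1)$ is a function of $B(1)$ with the invariant law. Take $\alpha_1(t)=\alpha(X(t))$ for $t>1$, $\alpha_1(t)=0$ for $t\le1$, $\alpha_2=1$ and $\xi=1$. For $s\ge1$ the Feynman--Kac formula gives
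\[
\EE\Gamma(s,s+t)=\tfrac37\int\psi\,(e^{tL_0}\psi)\,\phi\,dx=\tfrac37\EE[\psi(G_1)\psi(G_2)],
\]
where $G_1,G_2$ are jointly standard normal with correlation $e^{-t}$. The Gaussian orthant formula gives $\EE[\Phi(G_1)\Phi(G_2)]=\frac14+\frac1{2\pi}\arcsin(e^{-t}/2)$. So $\EE\Gamma(s,s+t)$ equals \eqref{arc}. By \eqref{volt}, $\ov Y(t)=m_1(T-t)$ on $[1,T]$. On $[0,1]$ we have $\ov Y'=-\ov Y$, so $y(T)=e\,m_1(T-1)$. In the same way $y_n(T)=\sum_{j\le n}\ov{Y^{n-j}}(1)/j!$, which is a linear combination of convolution powers of $P$ evaluated at $T-1$.

In the other three cases, write $f(s)$ for the driver along the solution. We multiply
\[
Y(0)+\int_0^TZ\,dB+\int_0^T\!\!\int_{\RR_0}K\,d\tilde N=\xi+\int_0^Tf(s)ds
\]
by $\int_0^Th\,dB$ or by $\int_0^Th(t)\tilde N(dt,\mathcal B)$, with $h$ bounded and deterministic, and take expectations. For smooth $g$ put
\[
\theta_g(s)=1+\exp\Big(\frac12\int_0^sg(u)^2du\Big)\sin\Big(\int_0^sg(s-u)dB(u)\Big).
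\]
This process is continuous and bounded, with mean $1$. Gaussian integration by parts gives $\EE[\theta_g(s)\int_0^Th\,dB]=\int_0^sg(s-t)h(t)dt$.

\emph{Random $\alpha_2$.} Take $\alpha_2=\theta_{P'}$, $\beta_2=1$ and $\xi=1$. Then $\ov Z(t)=\int_t^TP'(s-t)\ov Y(s)ds$, and so
\[
\ov Y(t)=1+\int_t^T(\ov Y+\ov Z)ds=1+\int_t^TP(s-t)\ov Y(s)ds .
\]
Thus $\ov Y(t)=y(T-t)$ and $y'=m_1$.

\emph{Random $\beta_2$.} Take $\beta_2=\theta_P$ and $\xi=B(T)$. Then
\[
\ov Z(t)=1+\int_t^TP(s-t)\ov Z(s)ds,\qquad\ov Y(t)=\int_t^T\ov Z(s)ds .
\]
Thus $\ov Y(t)=y(T-t)$ and $y''=m_1$.

\emph{Random $\eta_2$.} Let $T_i$ be the times of the points of $N$ in $\mathcal B$, and put
\[
\theta(s)=\exp\Big(\ell\int_0^sP(u)du\Big)\prod_{T_i<s}\big(1-P(s-T_i)\big).
\]
This process is predictable and bounded, with mean $1$. Adding a point at time $t<s$ multiplies it by $1-P(s-t)$. By Mecke's formula, $\EE[\theta(s)\int_0^Th(t)\tilde N(dt,\mathcal B)]=-\ell\int_0^sP(s-t)h(t)dt$. Take $\eta_2(s,\zeta)=\theta(s)1_{\mathcal B}(\zeta)/\ell$ and $\xi=\tilde N([0,T]\times\mathcal B)$. Then $k(t)=\ell^{-1}\int_{\mathcal B}\ov K(t,\zeta)\nu(d\zeta)$ satisfies
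\[
k(t)=1-\int_t^TP(s-t)k(s)ds,\qquad\ov Y(t)=\int_t^Tk(s)ds .
\]
Thus $\ov Y(t)=y(T-t)$ and $y''=-m_{-1}$.

In these three cases the same computations show that $y_n$ is a finite linear combination of convolutions of $1$, $P$ and $P'$. Remark \ref{iter} now gives (a) in all four cases. For (b), note that $m_{\pm1}$ is analytic on $(0,\infty)$. An equation valid on a subinterval would therefore persist on the whole half-line.
\end{proof}

In each example, those means of $(Y^0,Z^0,K^0)$ which enter the driver are elementary on $(1,T)$. So (b) rules out any formula that obtains $\ov Y$ from them and from $P$ by finitely many quadratures, as in Theorem \ref{closed}.

\section{A transcendence theorem for the Vasicek model}

In this section $\xi=1$, $\gamma=0$, $\kappa\in\RR\setminus\{0\}$, and
\begin{equation}\label{vasicek}
dr(t)=b(r_\infty-r(t))dt+\sigma dB(t),\qquad r(0)=r_0,\qquad b,\sigma>0,\quad r_0,r_\infty\in\RR .
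\end{equation}
Condition \eqref{mom} holds because $r$ is continuous and Gaussian. The rate is not stationary, so \eqref{volt} is not a convolution equation. The difficulty is that all but finitely many of the exponents $\lambda_n$ might now be absent from $y$. We exclude this by continuing $y$ to complex horizons.

Let $a,c$ be as in \eqref{ac} and $x_0=(r_0-r_\infty)/b$. Computing the mean and variance of $\int_s^tr(u)du$ gives $\EE\Gamma(s,t)=e^{-a(t-s)}k(bs,bt)$, where
\begin{equation}\label{k}
k(s,t)=\exp\Big(c(e^{s-t}-1)-x_0(e^{-s}-e^{-t})-\frac c2(e^{-s}-e^{-t})^2\Big).
\end{equation}
The Neumann series of \eqref{volt} reads
\[
y(T)=\sum_{n\ge0}\kappa^n\int_{0<s_1<\dots<s_n<T}\EE\Gamma(0,s_1)\cdots\EE\Gamma(s_n,T)\,ds_1\cdots ds_n .
\]
Separating the last variable, we obtain
\begin{equation}\label{fwd}
y(T)=\EE\Gamma(0,T)+\kappa\int_0^Ty(s)\,\EE\Gamma(s,T)ds .
\end{equation}
Define $u$ by $y(T)=e^{-aT}u(bT)$. For the rest of this section we write $\kappa$ for $\kappa/b$. Then
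\begin{equation}\label{u}
u(t)=k(0,t)+\kappa\int_0^tu(s)k(s,t)ds .
\end{equation}
Since $k$ is entire, the successive approximations converge on every disc, and $u$ is entire. Let $W,\lambda_n,\varepsilon_n$ be as in Lemma \ref{rank}, for $\mu_n=n$ and $w_n=e^{-c}c^n/n!$.

\subsection{Laplace transforms}

Let $\cV$ be the vector space of entire functions $v$ for which
\[
F_v(t):=v(t)-\kappa\int_0^tv(s)k(s,t)ds
\]
is an entire function of $e^{-t}$. It contains $u$. By \eqref{k}, $k(s,t)=G(e^{-(t-s)},e^{-s})$ for the entire function
\[
G(p,q)=\exp\Big(c(p-1)-x_0q(1-p)-\frac c2q^2(1-p)^2\Big)=\sum_{n,j\ge0}G_{nj}p^nq^j .
\]
So $k(s,t)$ is bounded when $\re t\ge0$ and $s$ lies on the segment $[0,t]$. By Gronwall's inequality, each $v\in\cV$ satisfies
\begin{equation}\label{type}
|v(t)|\le Ce^{C|t|},\qquad\re t\ge0 .
\end{equation}
For large $\re z$ put $\hat v(z)=\int_0^\infty e^{-zt}v(t)dt$.

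\begin{lemma}[Continuation]\label{cont}
Let $v\in\cV$.
\begin{itemize}
\item[(i)] $\hat v$ extends meromorphically to $\CC$. The order of its pole at $-\lambda$ is at most $\#\{n:\lambda-\lambda_n\in\NN\}$. Uniformly in every right half-plane, $\hat v(z)=O(1/|\im z|)$ as $|\im z|\to\infty$.
\item[(ii)] If $\hat v$ is entire, then $v=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F_v(t)=\sum_nF_ne^{-nt}$, $f(z)=\sum_nF_n/(z+n)$ and $g_j(z)=\sum_nG_{nj}/(z+n)$. Both $(F_n)$ and $(G_{nj})$ are absolutely summable. For large $\re z$,
\begin{equation}\label{fe}
(1-\kappa g_0(z))\,\hat v(z)=f(z)+\kappa\sum_{j\ge1}g_j(z)\hat v(z+j).
\end{equation}
Since $G_{n0}=w_n$, we have $g_0(z)=W(-z)$. So $1-\kappa g_0$ has a simple pole at every $-n$, simple zeros at the $-\lambda_n$, and no other zeros.

(i) The function $\hat v$ is bounded for large $\re z$. Hence \eqref{fe} continues it to the left, one unit strip at a time. Let $o(\lambda)\ge0$ be the order of the pole at $-\lambda$. The simple poles of $f$ and the $g_j$ are cancelled on division by $1-\kappa g_0$. Therefore
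\[
o(\lambda)\le\max_{j\ge1}o(\lambda-j)+1_{\{\lambda_0,\lambda_1,\dots\}}(\lambda),
\]
and the bound on the orders follows by induction. The decay follows by the same induction, because $|f(z)|+\sum_{j\ge0}|g_j(z)|\le C/|\im z|$.

(ii) For $l\in\NN$, let $M_l$ be the supremum of $|\hat v|$ on $\re z\ge-l-\frac12$. It is finite by (i). By the Phragm\'en--Lindel\"of principle it equals the supremum on the boundary line. On that line
\[
|f|+\sum_{j\ge0}|g_j|\le\delta_l:=\sum_n\frac{|F_n|+\sum_j|G_{nj}|}{|n-l-\frac12|},
\]
and $\delta_l\to0$ by dominated convergence. Now \eqref{fe} gives $M_l\le\delta_l(1+|\kappa|M_l)$, so $M_l\to0$. As $M_l$ is nondecreasing, $\hat v=0$.
\end{proof}

\subsection{The imaginary period}

Put $(\tau v)(t)=v(t+2\pi i)$. The kernel $k$ has period $2\pi i$ in each variable. Splitting the integral at $2\pi i$, we find that $\tau\cV\subset\cV$ and
\[
F_{\tau v}(t)=F_v(t)+\kappa\int_0^{2\pi i}v(s)k(s,t)ds .
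\]
Consequently, for a polynomial $\Pi(X)=\Pi(1)+(X-1)\Pi_1(X)$,
\begin{equation}\label{force}
F_{\Pi(\tau)u}(t)=\Pi(1)k(0,t)+\kappa\int_0^{2\pi i}(\Pi_1(\tau)u)(s)\,k(s,t)ds .
\end{equation}

\begin{lemma}[Independence of the translates]\label{indep}
If $\Pi$ is a nonzero polynomial, then $\Pi(\tau)u\ne0$.
\end{lemma}

\begin{proof}
Suppose not, and take $\Pi$ of least degree with $\Pi(\tau)u=0$. Since $u(0)=1$, this degree is positive. By minimality $U=\Pi_1(\tau)u\ne0$. From \eqref{k},
\begin{equation}\label{fact}
k(s,t)=A_1(s)A_2(t)\exp(2ce^{-t}\cosh s),
\end{equation}
where $A_1(s)=\exp(-x_0e^{-s}-\frac c2e^{-2s})$ and $A_2(t)=\exp(-c+x_0e^{-t}-\frac c2e^{-2t})$.

The left side of \eqref{force} vanishes. Divide by $A_2(t)$, put $z=2ce^{-t}$ and $s=i\theta$, and fold the interval $[0,2\pi]$ at $\pi$. For all $z\neq0$ we get
\[
\Pi(1)A_1(0)e^z+i\kappa\int_0^\pi\Xi(i\theta)e^{z\cos\theta}d\theta=0,\qquad
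\Xi(s)=U(s)A_1(s)+(\tau U)(-s)A_1(-s).
\]
So the complex measure $\Pi(1)A_1(0)\delta_0+i\kappa\,\Xi(i\theta)d\theta$ on $[0,\pi]$ annihilates all polynomials in $\cos\theta$. By the Weierstrass theorem it is zero. The entire function $\Xi$ therefore vanishes identically, that is,
\begin{equation}\label{refl}
U(s)=-(\tau U)(-s)\,A_1(-s)/A_1(s).
\end{equation}

Next we bound $\tau U$ on the negative real axis. By \eqref{fact}, $k(i\theta,t)$ is bounded for real $\theta$ and $t\le0$. Applying \eqref{force} to the polynomial $X\Pi_1(X)$, we see that $F_{\tau U}$ is bounded on $(-\infty,0]$. For $t\le s\le0$ put $d=e^{-t}-e^{-s}\ge0$. Then $e^{s-t}-1=e^sd\le d$, so
\[
0<k(s,t)\le\exp\big((c+|x_0|)d-\tfrac c2d^2\big)\le C .
\]
Gronwall's inequality gives $|(\tau U)(-s)|\le Ce^{Cs}$ for $s\ge0$.

As $s\to+\infty$ we have $A_1(s)\to1$, while $A_1(-s)=\exp(-x_0e^s-\frac c2e^{2s})$. By \eqref{refl}, $U$ decays faster than every exponential. Hence $\hat U$ is entire, and Lemma \ref{cont}(ii) gives $U=0$. This is a contradiction.
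\end{proof}

We can now prove the main result.

\begin{theorem}[No closed formula]\label{vas}
Consider \eqref{disc} with $\xi=1$, $\gamma=0$, any real $\kappa\ne0$ and any Vasicek rate \eqref{vasicek}. The function $y:T\mapsto Y(0)$ extends to an entire function and is hypertranscendental over $\cR_b$. The initial values $y_n$ of all the Picard iterates belong to $\cR_b$.
\end{theorem}

\begin{proof}
The last statement follows from Remark \ref{iter}, applied to the successive approximations of \eqref{u}. It remains to show that $u$ is hypertranscendental over $\cR_1$.

By \eqref{type} and Cauchy's estimates, all derivatives of $u$ grow at most exponentially on $[0,\infty)$. Lemmas \ref{cont}(i) and \ref{lap} show that $u\in\cA$. Its exponent set $\Lambda$ consists of the negatives of the poles of $\hat u$, and $\Lambda\subset\bigcup_n(\lambda_n+\NN)$.

Suppose that $\Lambda$ meets only finitely many classes modulo $1$. Each class contains finitely many $\lambda_n$, because $\lambda_n=n-\varepsilon_n$ with $0\ne\varepsilon_n\to0$. By Lemma \ref{cont}(i), the orders of the poles of $\hat u$ are then bounded. So $\Pi(e^{2\pi iz})\hat u(z)$ is entire for some polynomial $\Pi\neq0$. By \eqref{type} and Cauchy's theorem,
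\[
\widehat{\tau^ju}(z)=e^{2\pi ijz}\Big(\hat u(z)-\int_0^{2\pi ij}e^{-zs}u(s)ds\Big).
\]
Hence the transform of $\Pi(\tau)u$ is entire. By Lemma \ref{cont}(ii), $\Pi(\tau)u=0$, which contradicts Lemma \ref{indep}.

Thus $\Lambda$ meets infinitely many classes. Let $\chi(\lambda)=-\sgn(\kappa)\lambda\bmod1$. Then $\chi(\Lambda)$ is an infinite subset of $\{|\varepsilon_n|\bmod1:n\in\NN\}$, and $\chi(1)=0$. Lemma \ref{crit} completes the proof.
\end{proof}

\section{Mean-field recursive utility}

We apply this to a variant of the consumption problem in \cite[Section 5]{AHO}, with a Vasicek discount rate and a logarithmic bequest. Let $X^0$ be the wealth without consumption. We assume that it is positive, adapted and c\`adl\`ag, and that $\sup_{t\le T}|\ln X^0(t)|$ has all moments for every $T$. A relative consumption rate is a predictable process $\pi>0$ such that $\int_0^T(\pi+|\ln\pi|)dt$ has all moments. The corresponding wealth is $X^\pi(t)=X^0(t)\exp(-\int_0^t\pi\,ds)$. We maximize $J(\pi)=Y(0)$, where $Y$ solves \eqref{disc} with
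\[
\gamma(t)=\ln\big(\pi(t)X^\pi(t)\big),\qquad\xi=\ln X^\pi(T).
\]

Let $r$ be given by \eqref{vasicek}, let $\kappa>0$, and let $y$ be the function of Theorem \ref{vas}. Define the adjoint processes
\[
\rho(t)=\Gamma(0,t)+\kappa\int_0^ty(s)\Gamma(s,t)ds,\qquad p(t)=\Et\Big[\rho(T)+\int_t^T\rho(s)ds\Big].
\]
Both are positive and continuous. By \eqref{fwd}, $\EE\rho(t)=y(t)$, so that $\rho'=-r\rho+\kappa\EE\rho$.

\begin{theorem}\label{cons}
Under these assumptions the optimal consumption rate is $\hat\pi=\rho/p$, uniquely up to null sets. Its initial value
\[
\hat\pi(0)=\Big(y(T)+\int_0^Ty(s)ds\Big)^{-1}
\]
is, as a function of $T$, hypertranscendental over $\cR_b$.
\end{theorem}

\begin{proof}
The drift of $\rho Y$ is $\kappa(Y\EE\rho-\rho\,\EE Y)-\rho\gamma$, and its first term has mean zero. The moment bounds of Lemma \ref{wp} allow us to take expectations. We get $Y(0)=\EE[\rho(T)\xi+\int_0^T\rho\gamma\,dt]$. By Fubini's theorem,
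\[
J(\pi)=C+\EE\int_0^T\big(\rho(t)\ln\pi(t)-p(t)\pi(t)\big)dt,
\]
with $C$ independent of $\pi$. The integrand has its unique maximum at $\rho/p$.

To check admissibility, put $\Theta=\exp\int_0^T|r|dt$, which has all moments. Then $\Theta^{-1}\le\rho\le C\Theta$, and Jensen's inequality gives $(\Et\Theta)^{-1}\le p(t)\le C\,\Et\Theta$. By Doob's inequality, $\sup\hat\pi$ and $\sup1/\hat\pi$ have all moments.

Finally, $g(T)=1/\hat\pi(0)$ satisfies $g'=y'+y$. If $g$ were differentially algebraic over $\cR_b$, so would be $y$, contrary to Theorem \ref{vas}.
\end{proof}

\section{Appendix}

\subsection{Unbounded discount rates}

\begin{lemma}\label{wp}
Let $r$ and $\gamma$ be progressively measurable. Assume \eqref{mom}, and assume that $\xi$ and $\int_0^T|\gamma|dt$ have all moments. Then \eqref{disc} has a unique solution, $\sup_t|Y(t)|$ has all moments, and
\begin{equation}\label{rep}
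Y(t)=\Et\Big[\Gamma(t,T)\xi+\int_t^T\Gamma(t,s)\big(\kappa\ov Y(s)+\gamma(s)\big)ds\Big].
\end{equation}
\end{lemma}

\begin{proof}
For any solution, $\Gamma(0,t)Y(t)+\int_0^t\Gamma(0,s)(\kappa\ov Y+\gamma)ds$ is a local martingale with integrable supremum. This gives \eqref{rep}. Taking expectations yields a Volterra equation for $\ov Y$ with bounded kernel and bounded free term. It has exactly one bounded solution $h$, which proves uniqueness.

Conversely, define $Y$ by \eqref{rep} with $h$ in place of $\ov Y$. Then $\ov Y=h$, and $\sup|Y|$ has all moments by Doob's inequality. By the product rule, $Y+\int_0^\cdot(-rY+\kappa h+\gamma)ds$ is a local martingale. Its supremum is square integrable, so the martingale representation theorem provides $Z$ and $K$.
\end{proof}

\subsection{From poles to expansions}

\begin{lemma}\label{lap}
Let $f$ be smooth on $[0,\infty)$, with $f$ and each derivative of at most exponential growth. Suppose that $\hat f$ extends meromorphically to $\CC$ with only real poles, and that $\hat f(z)=O(1/|\im z|)$ as $|\im z|\to\infty$, uniformly in every right half-plane. Then $f\in\cA$, and its exponents are the negatives of the poles of $\hat f$.
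\end{lemma}

\begin{proof}
Let $p_\lambda(t)e^{-\lambda t}$ be the function whose transform is the principal part of $\hat f$ at $-\lambda$. Put $f_R=f-\sum_{\lambda\le R}p_\lambda e^{-\lambda t}$. On $\re z\ge-R$ the transform $\hat f_R$ is holomorphic, bounded and $O(1/|\im z|)$. By the Paley--Wiener theorem, $e^{Rt}f_R\in L^2(0,\infty)$. Sobolev embedding and interpolation on $I=[t,t+1]$ give
\[
|f_R^{(j)}(t)|\le C\|f_R\|_{L^2(I)}^{1/2}\|f_R\|_{H^{2j+2}(I)}^{1/2}=O\big(e^{(C_j-R)t/2}\big).
\]
Here $C_j$ does not depend on $R$, because the exponents are bounded below. Use this bound with $R'\ge\max(R,2R+C_j)$ in place of $R$. Since all derivatives of $f_R-f_{R'}$ are $O(e^{-Rt})$, we obtain $f_R^{(j)}=O(e^{-Rt})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADH} B. Adamczewski, T. Dreyfus, C. Hardouin, Hypertranscendence and linear difference equations, J. Amer. Math. Soc. 34 (2021), 475--503.
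\bibitem{AHO} N. Agram, Y. Hu, B. \O ksendal, Mean-field backward stochastic differential equations and applications, arXiv:1801.03349, version dated 12 February 2019.
\bibitem{B} J.-M. Bismut, Conjugate convex functions in optimal stochastic control, J. Math. Anal. Appl. 44 (1973).
\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, Stochastic Process. Appl. 119 (2009).
\bibitem{CIR} J. Cox, J. Ingersoll, S. Ross, A theory of the term structure of interest rates, Econometrica 53 (1985).
\bibitem{DE} D. Duffie, L. Epstein, Stochastic differential utility, Econometrica 60 (1992).
\bibitem{EPQ} N. El Karoui, S. Peng, M.-C. Quenez, Backward stochastic differential equations in finance, Math. Finance 7 (1997).
\bibitem{G} X. Gabaix, Linearity-generating processes: a modelling tool yielding closed forms for asset prices, NBER Working Paper 13430 (2007).
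\bibitem{GS} D. Grigoriev, M. Singer, Solving ordinary differential equations in terms of series with real exponents, Trans. Amer. Math. Soc. 327 (1991).
\bibitem{vdH} J. van der Hoeven, \emph{Transseries and Real Differential Algebra}, Lecture Notes in Math. 1888, Springer, 2006.
\bibitem{Kl} M. Klazar, Bell numbers, their relatives, and algebraic differential equations, J. Combin. Theory Ser. A 102 (2003).
\bibitem{Ko} E. Kolchin, \emph{Differential Algebra and Algebraic Groups}, Academic Press, 1973.
\bibitem{LSX} X. Li, J. Sun, J. Xiong, Linear quadratic optimal control problems for mean-field backward stochastic differential equations, Appl. Math. Optim. 80 (2019).
\bibitem{O} A. Ostrowski, \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z. 8 (1920), 241--298.
\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990).
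\bibitem{QS} M.-C. Quenez, A. Sulem, BSDEs with jumps, optimization and applications to dynamic risk measures, Stochastic Process. Appl. 123 (2013).
\bibitem{S} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., Amer. Math. Soc., 2005.
\bibitem{TL} S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, SIAM J. Control Optim. 32 (1994).
\bibitem{V} O. Vasicek, An equilibrium characterization of the term structure, J. Financial Econ. 5 (1977).
\bibitem{XX} J. Xiong, W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.
\bibitem{XXY} J. Xiong, W. Xu, Y. Yang, Linear-quadratic control for mean-field backward stochastic differential equations with random coefficients, arXiv:2503.00369.
\bibitem{YA} S. Yakhlef, H. Ardjani, Explicit solution of infinite-horizon linear backward stochastic Volterra integral equations, arXiv:2603.15479.
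\bibitem{Y} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, SIAM J. Control Optim. 51 (2013).
\end{thebibliography}

\end{document}
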